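# How large can the set of densities be on which an estimate has improved performance?

Claude

*Autonomous unpublished manuscript*

**Summary.** DEVROYE (1989) constructed a universally consistent density estimate whose expected $L_1$ error at one given density is almost exponentially small. We determine how far such superperformance can spread. Let $J_n$ be the $L_1$ error of an arbitrary estimate based on iid data. Outside a countable set of densities, $\limsup nEJ_n\ge 1/e$. Outside a set of topological dimension zero, $\limsup P(nJ_n>x)\ge e^{-x}$ for all $x>0$, and $\limsup nJ_n/\log\log n\ge1$ almost surely. If the estimate integrates to one, $e^{-x}$ can be replaced by $e^{-x/2}$ outside a countable union of finite-dimensional compact sets. These four bounds are best possible, and every set of each stated kind is, up to homeomorphism, exceptional for some universally consistent estimate.

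*AMS subject classifications:* 62G07, 62G20, 54F45.

*Key words:* Density estimation, superefficiency, lower bounds, topological dimension, law of the iterated logarithm.

## 1. Problem statement

A kernel estimate can be improved on a target class $T$ by switching to a special estimate whenever the two are close. This is the halo method of DEVROYE (1989). When $T$ consists of one density, his Theorem 4 yields every subexponential rate there, at no asymptotic cost at any other fixed density. He remarks that infinite classes seldom allow such rates. He also notes that the lower bound of order $1/\sqrt n$, typical of small classes, has exceptions.

We ask which lower bounds have no exceptions. The statistician may choose both the class and the estimate, and is constrained only by the size of the class. Size is measured by topological type, which requires no smoothness, parametrization or Fisher information.

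There are three barriers. For every estimate, the bounds in each row below hold at all densities outside a set of the indicated kind. The last row requires $\int f_n=1$.

| Exceptional set | $\limsup nEJ_n\ge$ | $\limsup P(nJ_n>x)\ge$ | Almost surely |
|---|---|---|---|
| countable | $1/e$ | $e^{-x}/2$ | $\limsup nJ_n=\infty$ |
| zero-dimensional | $0.38$ | $e^{-x}$ | $\limsup nJ_n/\log\log n\ge1$ |
| countable union of finite-dimensional compact sets | $2/e$ | $e^{-x/2}$ | |

Every entry except $0.38$ is shown to be best possible. One consequence is that Devroye's Theorem 4 extends to a closed class if and only if the class is countable. In the other direction, dimension alone cannot force a rate slower than $1/n$ in the mean: there is a Hilbert cube of densities on which the expected error is $O(1/n)$.

The closest earlier result known to us is due to VOVK (2009). LE CAM (1953) had studied superefficiency sets in regular models from the point of view of Lebesgue measure. For one-parameter models satisfying a form of uniform local asymptotic normality, Vovk proved a tail bound valid at all but countably many parameters. We borrow his argument that good points must be isolated. His bound is half the tail probability of the maximum likelihood estimate. In our model-free setting, a factor $1/2$ is unavoidable if only countable sets may be excepted, and it disappears if zero-dimensional sets may be.

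BROWN, LOW and ZHAO (1997) study superefficiency relative to the minimax rate of a smoothness class. DEVROYE (1983b) shows that convergence can be arbitrarily slow on massive classes. Rates of order $1/n$ for parametric densities with jumps are treated by IBRAGIMOV and HAS'MINSKII (1981). A gap between exponential rates and $1/n$ occurs in classification (BOUSQUET et al., 2021), and an iterated logarithm lower bound for sequential tests goes back to FARRELL (1964). None of these works ties attainable performance to topological dimension.

## 2. Definitions

Let $X_1,X_2,\dots$ be iid with density $f$ on $\mathbb R^d$. An *estimate* is a sequence of integrable functions $f_n$, depending measurably on $X_1,\dots,X_n$ and possibly on an independent randomization. Integration over the randomization is left implicit. The estimate is *normalized* if $\int f_n=1$; negative values are allowed.

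Put $J_n(f)=\int|f_n-f|$. Under $P_f$ we simply write $J_n$. Define
$$M(f)=\limsup_{n\to\infty} nE_fJ_n,\qquad G(f,x)=\limsup_{n\to\infty}P_f(nJ_n>x).$$

The densities form a complete separable space under $\rho(f,g)=\frac12\int|f-g|$. All topological terms refer to $\rho$. Note that
$$J_n(f)+J_n(g)\ge2\rho(f,g).\tag{1}$$
Write $f^{(n)}$ for the $n$-fold product of $f$. If $\rho(f,g)=t$, the *common part* $\min(f,g)^{(n)}$ lies below both $f^{(n)}$ and $g^{(n)}$, and has integral $(1-t)^n$.

A separable metrizable space is *zero-dimensional* if it has a base of sets that are both open and closed. It is *strongly countable-dimensional* if it is a countable union of closed subsets of finite topological dimension. Both properties pass to subspaces. Let $Q=[0,1]^{\mathbb N}$ be the Hilbert cube, and let $Q_0$ consist of its points with finitely many nonzero coordinates. We use these facts about separable metrizable spaces (see ENGELKING, 1995).

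- (D1) A countable union of closed zero-dimensional subsets is zero-dimensional.
- (D2) Topological dimension does not exceed Hausdorff dimension, for any compatible metric.
- (D3) Every such space embeds in $Q$. Zero-dimensional spaces embed in $\{0,1\}^{\mathbb N}$. Strongly countable-dimensional spaces embed in $Q_0$ (Nagata and Smirnov).

Our examples live on $\mathbb R$ or on a countable disjoint union of Euclidean spaces. With Lebesgue measure, each is isomorphic as a measure space to $\mathbb R^d$. The examples therefore transfer to every $d$.

## 3. The main theorems

**Lemma 1. The basic inequalities.** *Let $f_n$ be any estimate.*

*A. If $\rho(f,g)=t$, then $E_fJ_n+E_gJ_n\ge2t(1-t)^n$.*

*B. Let $\varphi_1,\dots,\varphi_m$ be densities at mutual distance at least $t$. Suppose that each $\varphi_i$, $i>1$, is within distance $s\le1$ of an earlier one. Then*
$$\max_iP_{\varphi_i}(J_n\ge t)\ge(1-1/m)(1-s)^n.$$

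*C. The map $f\mapsto E_fJ_n$ is lower semicontinuous. For constants $b_n\in[0,\infty]$, the map $f\mapsto P_f(J_n\le b_n\text{ for all }n)$ is upper semicontinuous.*

Part A is the two-point method of LE CAM (1973). The device in part B is akin to those of CHAZAN, ZAKAI and ZIV (1975) and HUNTER (1976).

**Proof.** For A, integrate (1) against the common part.

In B, the events $\{J_n(\varphi_i)<t\}$ are disjoint by (1). Let $j(i)<i$ be the earlier index attached to $i$. Then
$$\sum_iP_{\varphi_i}(J_n<t)\le\int\max_i\varphi_i^{(n)}\le1+\sum_{i>1}\int\big(\varphi_i^{(n)}-\varphi_{j(i)}^{(n)}\big)_+\le m-(m-1)(1-s)^n.$$

For C, observe that $|J_n(f)-J_n(g)|\le2\rho(f,g)$, and that the laws of $m$ observations differ by at most $m\rho(f,g)$ in total variation. Hence
$$E_f\min(J_n,k)\qquad\text{and}\qquad E_f\prod_{n\le m}\big(1-k(J_n-b_n)_+\big)_+$$
are continuous in $f$. Take the supremum of the first over $k$, and the infimum of the second over $k$ and $m$. ∎

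In particular, the following sets are closed:
$$\{f: nE_fJ_n\le c\text{ for all }n\ge N\},\tag{2}$$
$$\{f:P_f(nJ_n>x)\le p\text{ for all }n\ge N\}.\tag{3}$$
The densities with $M(f)<c_0$ are covered by the countably many sets (2) with rational $c<c_0$. If $b$ is continuous, the densities with $G(f,x)<b(x)$ for some $x>0$ are covered by the sets (3) with rational $x>0$ and rational $p<b(x)$. Here we use that $G(f,\cdot)$ is nonincreasing.

**Theorem 1. The first barrier.** *For every estimate there is a countable set of densities outside which:*

*A. $M(f)\ge1/e$.*

*B. $G(f,x)\ge e^{-x}/2$ for all $x>0$.*

*C. $\limsup nJ_n=\infty$ almost surely.*

**Proof.** Suppose that a set (2) contains pairs at arbitrarily small distances $t>0$. Lemma 1A with $n=\lceil1/t\rceil$ gives $c\ge nt(1-t)^n\to1/e$. Thus, for $c<1/e$, the set (2) is discrete, and by separability it is countable.

Similarly, if a set (3) contains such pairs, Lemma 1B with $m=2$ and $n=\lfloor x/t\rfloor+1$ gives $p\ge e^{-x}/2$. Part C is proved in Section 6.1. ∎

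**Theorem 2. The second barrier.** *For every estimate there is a zero-dimensional set of densities outside which:*

*A. $M(f)\ge0.38$.*

*B. $G(f,x)\ge e^{-x}$ for all $x>0$.*

*C. $\limsup nJ_n/\log\log n\ge1$ almost surely.*

*Furthermore, let $T$ be a nonempty connected class and $0<t<1$. Let $N_t\le\infty$ be the least number of open $\rho$-balls of radius $t$ covering $T$. Then, for every $n$,*
$$\sup_{f\in T}P_f(J_n\ge t)\ge(1-1/N_t)(1-t)^n.\tag{4}$$

Equality holds in (4) for the translates of the uniform density on $[0,1]$, with the location estimated by the midrange. Indeed $N_t=\infty$, and $J_n$ is the absolute difference of the two end spacings, so $P(J_n\ge t)=(1-t)^n$.

The role of the constant in part A is that it exceeds $1/e$. We have not determined its best value. The same example shows that it is at most 1.

**Proof.** If a nonempty set $V\subseteq T$ has fewer than $N_t$ points, some point of $T$ is at distance at least $t$ from $V$. By connectedness, one is at distance exactly $t$. Adding such points successively, we can apply Lemma 1B with $s=t$ and any finite $m\le N_t$. This proves (4).

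An *$\eta$-chain* is a finite sequence whose consecutive distances are at most $\eta$. Call $F$ *linked* if, for some $\varepsilon>0$ and every $\eta>0$, it contains an $\eta$-chain with endpoints at least $2\varepsilon$ apart.

If $F$ is not linked, then for each $\varepsilon$ there is an $\eta$ whose chain components in $F$ have diameter at most $2\varepsilon$. These components are open and closed in $F$, so $F$ is zero-dimensional. By (D1), it suffices to show that the relevant sets (2) and (3) are not linked.

Consider a chain as in the definition, and a nonempty subset $V$ of it. If some point of the chain has distance at least $t$ from $V$, then one has distance in $[t,t+\eta]$. When $V$ is a single point, this applies to every $t\le\varepsilon$.

*Part B.* Let a set (3) be linked. Start from one point of the chain. Add points at distance in $[t,t+\eta]$ from the current set $V$, until the whole chain is within $t$ of $V$.

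The distances from one endpoint to the points of the chain come within $\eta$ of every number in $[0,2\varepsilon]$. Hence $2\varepsilon\le2(t+\eta)|V|$. Apply Lemma 1B and let $\eta\to0$. With $t=x'/n$ and $x'>x$, we obtain for large $n$
$$p\ge(1-t/\varepsilon)(1-t)^n\longrightarrow e^{-x'}.$$
Thus $p\ge e^{-x}$.

*Part A.* Let a set (2) be linked, and take $\eta=n^{-2}$. Choose $f,g,f',g'$ on the chain so that $s=\rho(f,g)$, $t_1=\rho(f,f')$ and $t_2=\rho(g,g')$ satisfy $ns\to1/4$ and $nt_i\to5/4$.

Put $u=f^{(n)}-\min(f,f')^{(n)}$ and $v=g^{(n)}-\min(g,g')^{(n)}$. By (1),
$$\frac{2c}n\ge2t_1(1-t_1)^n+\int J_n(f)\,u,\qquad \frac{2c}n\ge2t_2(1-t_2)^n+\int J_n(g)\,v.$$
Again by (1), the two integrals add up to at least
$$2s\int\min(u,v)\ge2s\big[(1-s)^n-(1-t_1)^n-(1-t_2)^n\big].$$
Add, multiply by $n$, and let $n\to\infty$. This gives $c\ge e^{-5/4}+e^{-1/4}/8>0.38$.

Part C is proved in Section 6.1. ∎

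**Theorem 3. The third barrier.** *For every normalized estimate there is a countable union of compact sets, each of finite Hausdorff dimension, outside which $G(f,x)\ge e^{-x/2}$ for all $x>0$, and $M(f)\ge2/e$.*

The proof is in Section 6.2. The reason for the factor 2 is that a normalized estimate pays twice for mass it cannot locate: once where the mass is, and once where the estimate puts it.

The exceptional sets in Theorems 1–3 are topologically exact. Say that a space $\Theta$ *admits* a property if there are a class $T$ homeomorphic to $\Theta$ and an estimate having the property at every $f\in T$.

**Theorem 4. Classification.** *Let $\Theta$ be separable and metrizable, and fix $x>0$.*

*A. Each of the following is admitted if and only if $\Theta$ is countable:*

- *$M(f)<1/e$;*
- *$G(f,x)<e^{-x}/2$;*
- *$J_n=O(1/n)$ almost surely.*

*B. Each of the following is admitted if and only if $\Theta$ is zero-dimensional:*

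- *$M(f)\le1/e$;*
- *$G(f,x)<e^{-x}$;*
- *$J_n=o(\log\log n/n)$ almost surely.*

*C. For normalized estimates, the property "$G(f,y)<e^{-y/2}$ for some $y=y(f)>0$" is admitted if and only if $\Theta$ is strongly countable-dimensional.*

*D. Every $\Theta$ admits, with a single estimate, $M(f)\le1$, $G(f,y)\le e^{-y}$ for all $y>0$, and $\limsup nJ_n/\log\log n\le1$ almost surely. With a normalized estimate, every $\Theta$ admits $M(f)\le2$ and $G(f,y)\le e^{-y/2}$ for all $y>0$.*

*All the estimates can be taken universally consistent.*

Necessity in A–C follows from Theorems 1–3 and (D2). The next two sections supply the constructions. Sufficiency in B–D concerns a suitably chosen class. A given class, such as the normal family, can be much harder.

## 4. Examples: Superperformance for countable classes and Cantor classes

Let $g_n$ be a kernel estimate whose kernel is a density, with deterministic smoothing factor $h\to0$, $nh^d\to\infty$. The next theorem is a direct extension of Devroye's halo argument.

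**Theorem 5. Halos.** *Let $0<\varepsilon_n\to0$.*

*A. If $T$ is countable, there is a universally consistent estimate, itself a density, such that $P_f(f_n\ne f)\le e^{-n\varepsilon_n}$ for $f\in T$ and $n\ge n_0(f)$.*

*B. If $T$ is compact and $t_n$ is any estimate, there is a choice $f_n\in\{t_n,g_n\}$ such that $P_f(f_n\ne t_n)\le e^{-n\varepsilon_n}$ for $f\in T$.*

*In both cases, if $f$ is outside the closure of $T$, then $P_f(f_n\ne g_n)=O(e^{-cn})$ for some $c=c(f)>0$.*

**Proof.** Put $e_n(f)=E_f\int|g_n-f|$. Then $e_n(f)\to0$ for all $f$ (DEVROYE, 1983a). Changing one observation changes the error by at most $2/n$, so the inequality of McDIARMID (1989) gives
$$P_f\Big(\int|g_n-f|\ge e_n(f)+u\Big)\le e^{-nu^2/2}.\tag{5}$$
Coupling the observations gives $|e_n(f)-e_n(g)|\le4\rho(f,g)$. Hence $e_n\to0$ uniformly on compact sets.

In case B, take $u_n=\sup_Te_n$. In case A, choose $u_n\to0$ by diagonalization so that $e_n(f)\le u_n$ eventually for each $f\in T$. Put $q_n=u_n+\sqrt{2\varepsilon_n}$.

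In case A, enumerate $T$ and select its first member within $L_1$ distance $q_n$ of $g_n$. In case B, select $t_n$ if $T$ has such a member. Otherwise select $g_n$.

For fixed $f\in T$ in case A, the finitely many earlier members are eventually farther than $2q_n$ from $f$ in $L_1$. All the probability bounds now follow from (5). Consistency in A follows from $\int|f_n-g_n|\le q_n$. ∎

Thus a closed countable class allows every subexponential rate, while the expected error elsewhere differs from that of $g_n$ by an exponentially small amount. By Theorem 1, an uncountable class does not even allow the rate $o(1/n)$. We next show that Theorem 1 is sharp.

**Theorem 6. Cantor classes.** *Let $a_n\to\infty$. There is a class $T$ homeomorphic to $\{0,1\}^{\mathbb N}$ with the following properties.*

*A. One normalized estimate has, at every $f\in T$, $M(f)\le1/e$ and $nJ_n\le a_n$ eventually, almost surely.*

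*B. For each $x>0$, some normalized estimate has $G(f,x)\le e^{-x}/2$ on $T$.*

*There is also a closed class, not a countable union of compact sets, on which a normalized estimate has $M(f)\le2/e$.*

**Proof.** Choose $\delta_k>0$ with $\sum_{k\ge1}\delta_k=1$ and $\delta_{k+1}\le\delta_k/(k+1)$. For $k\ge2$, take $\delta_k$ so small that $a_n\ge2k$ whenever $n\ge1/\delta_k$. The tails $s_k=\sum_{j\ge k}\delta_j$ satisfy $s_k\le2\delta_k$ and $s_k\sim\delta_k$.

Let $I_{k,0},I_{k,1}$, $k\ge1$, be mutually disjoint intervals, those at level $k$ having length $\delta_k$. Put
$$f_\omega=\sum_k1_{I_{k,\omega_k}},\qquad\omega\in\{0,1\}^{\mathbb N}.$$
The distance $\rho(f_\omega,f_{\omega'})=\sum_k\delta_k1\{\omega_k\ne\omega'_k\}$ induces the product topology. An observation at level $k$ reveals $\omega_k$. All our estimates are exact on the observed levels.

*Part A.* On an unobserved level, use the value $1/2$ on both intervals. Then
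$$nEJ_n\le\sum_kn\delta_ke^{-n\delta_k}.$$
Fix $0<\gamma<1$. For large $n$, at most one $n\delta_k$ lies in $[\gamma,1/\gamma]$, and its term is at most $1/e$. Since $ye^{-y}\le\min(y,1/y)$, the other terms total at most $4\gamma$. Hence $M(f)\le1/e$.

By the Borel–Cantelli lemma, almost surely, each sufficiently high level $k$ is observed by time $k/\delta_k$. The first unobserved level $k=k(n)$ tends to infinity, so eventually $nJ_n\le2n\delta_k\le2k$. If $n\delta_k\ge1$, this is at most $a_n$. Otherwise $nJ_n\le2$, which is also eventually at most $a_n$.

*Part B.* Let $l=l(n)$ be the last level with $ns_l>x$. On unobserved levels $k\le l$, guess $\omega_k$ by a fair coin. On the remaining levels proceed as in A; they contribute at most $x/n$ to $J_n$. Therefore
$$P(nJ_n>x)\le\tfrac12\sum_{k\le l}e^{-n\delta_k}\le\tfrac12e^{-n\delta_l}+\frac1{n\delta_{l-1}}.$$
Here $l\to\infty$, $\liminf n\delta_l\ge x$, and $n\delta_{l-1}\to\infty$.

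For the last assertion, use infinitely many intervals at each level, and guess the first one on every unobserved level. This at most doubles the error of part A. The class is complete, hence closed. It is homeomorphic to $\mathbb N^{\mathbb N}$, which is not a countable union of compact sets. ∎

The last assertion shows that the constant $2/e$ in Theorem 3 is best possible.

## 5. A case study: The Hilbert cube

The cube $Q$ is not zero-dimensional. By Baire's theorem it is not strongly countable-dimensional either. Part A below therefore shows that Theorem 2B, Theorem 2C and the tail bound of Theorem 3 are best possible.

**Theorem 7. Hilbert cubes of densities.**

*A. There are a class $T$ homeomorphic to $Q$, an estimate $t_n$, and an estimate $t_n^*\in T$ such that, for every $f\in T$,*
$$\int|t_n-f|\le V_n+10V_n^2,\qquad\int|t_n^*-f|\le2V_n+12V_n^2.$$
*Here $V_n=\min_{i\le n}U_i$, where the $U_i$ are iid uniform $[0,1]$ variables coupled with the data.*

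*B. There are an embedding $\theta\mapsto f_\theta$ of $Q$ and a normalized estimate, consistent on its image, such that $G(f_\theta,x)=O(x^{2j-1}e^{-x})$ as $x\to\infty$ whenever $\theta$ has $j<\infty$ nonzero coordinates.*

**Proof.** *Part A.* The sample space is the disjoint union of the spaces $\mathbb R^k$, $k\ge1$. Put $r_k=(k!)^{-3}$. Let $f_\theta$ spread mass $1/(k(k+1))$ uniformly over
$$\prod_{i\le k}[\theta_i,\theta_i+r_k]\subset\mathbb R^k.$$
The map $\theta\mapsto f_\theta$ is continuous and injective on the compact space $Q$, hence an embedding.

The level of $X_i$ can be written as $\lfloor1/U_i\rfloor$. The highest observed level is then $\kappa=\lfloor1/V_n\rfloor$. Take an observation at that level, truncate its coordinates to $[0,1]$, and append zeros. The resulting $\hat\theta$ satisfies $|\hat\theta_i-\theta_i|\le r_\kappa$ for $i\le\kappa$.

At a level $k<\kappa$, the uniform laws corresponding to $\theta$ and $\hat\theta$ differ in total variation by at most $kr_\kappa/r_k\le\kappa^{-2}$. The levels $k\ge\kappa$ have total mass $1/\kappa$.

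Let $t_n^*=f_{\hat\theta}$, and let $t_n$ be its restriction to the levels below $\kappa$. The error of $t_n$ is at most $1/\kappa+2/\kappa^2$, and that of $t_n^*$ is at most $2/\kappa+2/\kappa^2$. Finally, $1/\kappa\le2V_n$ and $1/\kappa\le V_n+2V_n^2$.

*Part B.* Let $f_\theta$ be the indicator of the union of the intervals
$$2k+2^{-k}[\theta_k,\theta_k+1],\qquad k\ge1.$$
This is again an embedding. The values of $\theta_k$ compatible with the data form an interval. Put $\hat\theta_k=0$ if this interval contains 0 or is empty, and take its midpoint otherwise. Each $\hat\theta_k$ converges almost surely to $\theta_k$, so $f_{\hat\theta}$ is consistent.

Zero coordinates are estimated without error. For a nonzero coordinate, 0 is eventually excluded. Its contribution to $J_n$ is then at most the sum of the two gaps between the ends of its interval and the nearest observations.

For large $n$, the probability that the $2j$ gaps exceed $x_1/n,\dots,x_{2j}/n$ is $(1-\sum x_i/n)^n$. Hence $G(f_\theta,x)$ is at most the tail of a sum of $2j$ independent standard exponential variables. ∎

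**Proof of Theorem 4.** We have $P(V_n>t)=(1-t)^n$, and $\limsup nV_n/\log\log n=1$ almost surely (ROBBINS and SIEGMUND, 1972). By (D3), sufficiency in parts A, B, C and D follows from Theorems 5A, 6, 7B and 7A respectively. In Theorem 6, take $a_n=o(\log\log n)$.

The classes used for B–D lie in compact classes on which the special estimates are consistent, and all errors are at most 2. Apply Theorem 5B with $\varepsilon_n=n^{-1/2}$. This gives universal consistency and preserves normalization. Since $e^{-\sqrt n}$ is summable and $o(1/n)$, it changes neither $M$, nor $G$, nor the almost sure behavior on the class. ∎

## 6. Appendix: The remaining proofs

### 6.1. The almost sure bounds

We select densities from a set $F$ one at a time. Start with $\varphi_0\in F$ and $n_0=0$. At step $k$, take some $g\in F$ with $t_k=\rho(\varphi_{k-1},g)>0$, and an integer $n_k>n_{k-1}$. Define
$$w_0=1,\qquad p_k=(1-t_k)^{n_k},\qquad w_k=(1-p_k/2)w_{k-1}+n_{k-1}t_k.$$

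**Lemma 2.** *At each step one can choose $\varphi_k\in\{\varphi_{k-1},g\}$ so that, for every $L$,*
$$P_{\varphi_L}\Big(J_{n_k}<t_k-2\sum_{k<j\le L}t_j\ \text{ for }1\le k\le L\Big)\le w_L.$$

**Proof.** Let $W_k=\{J_{n_j}(\varphi_j)<t_j\text{ for }1\le j\le k\}$. We arrange inductively that $P_{\varphi_k}(W_k)\le w_k$.

Write $f=\varphi_{k-1}$ and $W=W_{k-1}$. Let $\mu$ be the common part of $f$ and $g$ at sample size $n_k$. Since $W$ involves only $n_{k-1}$ observations,
$$P_g(W)\le P_f(W)+n_{k-1}t_k,\qquad \mu(W)\ge p_kP_f(W)-n_{k-1}t_k.$$
The events $W^f=W\cap\{J_{n_k}(f)<t_k\}$ and $W^g=W\cap\{J_{n_k}(g)<t_k\}$ are disjoint by (1). Therefore
$$P_f(W^f)+P_g(W^g)\le P_f(W)+P_g(W)-\mu(W)\le2w_k.$$
Choose the density with the smaller probability. By the triangle inequality, the event in the lemma is contained in $W_L$. ∎

We also use an elementary fact. If $v_k=(1-\alpha_k)v_{k-1}+\beta_k$, where $0\le\alpha_k\le1$, $\beta_k\ge0$, $\sum\alpha_k=\infty$ and $\sum\beta_k<\infty$, then $v_k\to0$.

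**Proof of Theorem 1C.** The exceptional densities are covered by the sets
$$F=\{f:P_f(nJ_n\le N\text{ for all }n)\ge1/N\},\qquad N\ge1.$$
If such a set is uncountable, it has a nonempty subset without isolated points. Apply Lemma 2 inside that subset, with
$$t_k\le t_{k-1}/10\quad(k\ge2),\qquad n_{k-1}t_k\le2^{-k},\qquad n_k=\lceil2N/t_k\rceil.$$
Then $p_k\to e^{-2N}$, so $w_L\to0$. Also $t_k-2\sum_{j>k}t_j\ge7t_k/9>N/n_k$. Hence $1/N\le w_L$ for all $L$, a contradiction. ∎

**Proof of Theorem 2C.** The exceptional densities are covered by the closed sets
$$F=\big\{f:P_f\big(nJ_n\le(1-1/N)\log\log n\text{ for all }n\ge N\big)\ge1/N\big\},\qquad N\ge3.$$
Suppose that one of them is linked. Put $\tau_k=(k!)^{-2}$ and $n_k=\lfloor(\log k)/\tau_k\rfloor$, so that $\log\log n_k\sim\log k$.

Given $L$, take a chain with $\eta=\tau_L/L$. Apply Lemma 2 within this chain, numbering the steps $k=k_0,\dots,L$ and choosing $\tau_k\le t_k\le(1+1/k)\tau_k$. If $k_0$ is large enough, independently of $L$, these choices are possible and
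$$p_k\ge\frac1{2k},\qquad n_{k-1}t_k\le\frac{2\log k}{k^2},\qquad\sum_{k<j\le L}t_j\le\frac{4\tau_k}{k^2}.$$
Enlarging $k_0$, we also have $n_k\ge N$ and
$$n_k\Big(t_k-2\sum_{k<j\le L}t_j\Big)>(1-1/N)\log\log n_k.$$
Thus $1/N\le v_L$, where $v_{k_0-1}=1$, $\alpha_k=1/(4k)$ and $\beta_k=2(\log k)/k^2$. But $v_L\to0$. So no such $F$ is linked, and (D1) applies. ∎

### 6.2. The proof of Theorem 3

We split a cluster of densities into parts shared by many members and parts that are nearly private. This is a finite analog of the splitting method of KADEC and PEŁCZYŃSKI (1962). The shared parts carry too little information to locate the private ones.

**Lemma 3.** *Let $x>0$ and $p<e^{-x/2}$. There are an integer $m$ and $t_0>0$ with the following property. Suppose that $0<t\le t_0$, and that densities $\varphi_1,\dots,\varphi_m$ satisfy $t\le\rho(\varphi_i,\varphi_j)\le4t$ for $i\ne j$. Then, for some $n\ge x/(16t)$, every normalized estimate has*
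$$\max_iP_{\varphi_i}(nJ_n>x)>p.$$

**Proof.** Choose $0<\eta<1$ with $e^{-x(1/2+3\eta)}-2\eta>p$. Next choose $\beta>1$ with
$$16(x+1)/\beta\le\eta,\qquad144\cdot2^{-\beta/2}\le\eta^3.$$
Put $L=\lceil72/\eta^2\rceil$, $a_k=2^{-\beta^k}$ and $m=\lceil1/a_L\rceil$.

*The splitting.* Let $A_i=\{(y,u):0<u<\varphi_i(y)\}$, a set of Lebesgue measure $|A_i|=1$. Under $\varphi_i$, we regard the data as the first components of independent uniform points $Z_1,\dots,Z_n$ of $A_i$. The density $\psi=m^{-1}\sum_i1_{A_i}$ satisfies
$$\int_{A_i}(1-\psi)=\frac1m\sum_j\rho(\varphi_i,\varphi_j)\le4t.\tag{6}$$
In particular, $|A_i\cap\{\psi\le1/2\}|\le8t$. So there is $0\le k<L$ such that, with $a=a_k$ and $b=a_{k+1}=a^\beta$, the numbers
$$\mu_i=|A_i\cap\{b<\psi\le a\}|$$
have average at most $8t/L$.

Put $R=\{\psi\le b\}$ and $\delta_i=|A_i\cap R|\le8t$. By the pigeonhole principle, there are $\delta\in[0,8t]$ and a set $I$ of at least $\eta m/9$ indices on which $\delta\le\delta_i\le\delta+\eta t$. The average of $\mu_i$ over $I$ is at most $\eta t$. Define
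$$r=\max(t,\,2\delta-2\eta t),\qquad n=\lfloor x/r\rfloor+1.$$
Then $r\le16t$, $x<nr\le x+r$, and $nt\le x+1$.

*One function is close to few members.* For $g$ with $\int g=1$, put $I(g)=\{i\in I:\int|g-\varphi_i|<r\}$. We claim that
$$\#I(g)\le16mb/\eta.\tag{7}$$
If $r=t$, then $\#I(g)\le1\le mb$.

Otherwise, let $B=\{(y,u):0<u<g(y)\}$. For $i\in I(g)$, normalization gives
$$\int(g-\varphi_i)_+=\int(\varphi_i-g)_+<r/2.$$
Hence both $|A_i\setminus B|$ and $|B\setminus A_i|$ are less than $r/2$. It follows that
$$|A_i\cap B\cap R|\ge\delta-r/2=\eta t,\qquad|B\cap R|\le\delta_i+r/2\le16t.$$
If $I(g)$ is nonempty, summation gives $\eta t\,\#I(g)\le m\int_{B\cap R}\psi\le16mbt$. This proves (7).

*The shared parts carry little information.* Let $H$ be the event that $\psi(Z_l)>a$ for all $l\le n$. By Jensen's inequality, its average probability over $i\in I$ is at least
$$(1-\delta-2\eta t)^n\ge\big(1-r(\tfrac12+3\eta)\big)^n.$$
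Put
$$\Lambda=\sum_{l:\,\psi(Z_l)>a}\log\frac1{\psi(Z_l)}.$$
By convexity, $\log(1/v)\le2(1-v)\log(1/a)$ on $[a,1]$. Thus (6) gives $E_{\varphi_i}\Lambda\le8(x+1)\log(1/a)$. By Markov's inequality, replacing $H$ by
$$H'=H\cap\{\Lambda\le(\beta/2)\log(1/a)\}$$
costs at most $\eta$ in probability.

On $H'$ we have $\prod_l\psi(Z_l)\ge\sqrt b$. There, the joint density of the $Z_l$ under any $\varphi_i$ is at most $b^{-1/2}\psi^{(n)}$. By (7),
$$\frac1{\#I}\sum_{i\in I}P_{\varphi_i}(H',\,J_n<r)\le\frac{9}{\eta m\sqrt b}\int\#I(f_n)\,\psi^{(n)}\le\frac{144\sqrt b}{\eta^2}\le\eta.$$
Hence, for some $i$,
$$P_{\varphi_i}(nJ_n>x)\ge P_{\varphi_i}(J_n\ge r)\ge\big(1-r(\tfrac12+3\eta)\big)^n-2\eta.$$
The right side exceeds $p$ when $t_0$ is small enough. ∎

**Proof of Theorem 3.** Let $F$ be a set (3) with $p<e^{-x/2}$. Take $m$ and $t_0$ from Lemma 3, and decrease $t_0$ so that $x/(16t_0)\ge N$.

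For $t\le t_0$, no ball of radius $2t$ in $F$ contains $m$ points at mutual distance at least $t$. Each such ball is therefore covered by $m$ balls of radius $t$ centered in $F$. By iteration, a closed ball of radius $2t_0$ in $F$ is covered by $m^k$ balls of radius $2^{1-k}t_0$, for every $k$.

Since $F$ is closed, this ball is compact, and its Hausdorff dimension is at most $\log_2m$. By separability, countably many such balls cover $F$. This proves the bound on $G$. Finally, Markov's inequality gives $M(f)\ge2G(f,2)\ge2/e$. ∎

## References

BOUSQUET, O., HANNEKE, S., MORAN, S., VAN HANDEL, R. and YEHUDAYOFF, A. (1921 pagination omitted; 2021). A theory of universal learning. *Proc. 53rd ACM Symp. Theory of Computing.*

BROWN, L. D., LOW, M. G. and ZHAO, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25**, 2607–2625.

CHAZAN, D., ZAKAI, M. and ZIV, J. (1975). Improved lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* **21**, 90–93.

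DEVROYE, L. (1983a). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11**, 896–904.

DEVROYE, L. (1983b). On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. verw. Gebiete* **62**, 475–483.

DEVROYE, L. (1989). Nonparametric density estimates with improved performance on given sets of densities. *Statistics* **20**, 357–376.

ENGELKING, R. (1995). *Theory of Dimensions, Finite and Infinite.* Heldermann, Lemgo.

FARRELL, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35**, 36–72.

HUNTER, D. (1976). An upper bound for the probability of a union. *J. Appl. Probab.* **13**, 597–603.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

KADEC, M. I. and PEŁCZYŃSKI, A. (1962). Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Math.* **21**, 161–176.

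LE CAM, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1**, 277–330.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

McDIARMID, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, Cambridge University Press, 148–188.

ROBBINS, H. and SIEGMUND, D. (1972). On the law of the iterated logarithm for maxima and minima. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **3**, 51–70.

VOVK, V. (2009). Superefficiency from the vantage point of computability. *Statist. Sci.* **24**, 73–86.
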